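# Infinite-Duration Poorman Bidding Games with Rewards: A Belt Theorem for Strongly Connected Arenas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a discrete poorman bidding game with rewards (DPBGr), two players bid integer amounts for the right to move a token on a finite graph. The winner pays the bank, and vertices pay rewards into the budgets. Pinkas introduced these games and analysed reachability. We treat infinite-duration objectives, assuming that the winner of a tie depends only on the current vertex.

We prove a *belt theorem*: on a strongly connected arena, for every prefix-independent Borel objective, the boundary between the winning regions stays within bounded distance of a single line. For parity objectives on such arenas, the line is rational, the winning regions are effectively semilinear, and the threshold problem, with numbers in binary, is EXPSPACE-complete. On arbitrary arenas, the asymptotic threshold ratio exists for all prefix-independent Borel objectives, and it is a computable algebraic number for all ω-regular objectives.

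## 1 Introduction

In a bidding game, an auction decides in every round who moves the token. Under *Richman* bidding the higher bid goes to the opponent, and under *poorman* bidding it goes to the bank [16]. Bids are real numbers or, in *discrete* games, integers [11]. The main object of study is the *threshold*, the least budget that wins against a given budget of the opponent.

Discrete poorman bidding is a poor fit for infinite plays, because only finitely many winning bids can be positive. Pinkas [18] repairs this by letting vertices pay rewards, and gives Büchi objectives as a reason for doing so. His analysis of thresholds concerns reachability, where he argues that rich players essentially play the continuous game without rewards. We study the infinite-duration objectives that motivate the model.

As in [18], the players are *Roxy* and *Sam*, and $th_v(y)$ is the least budget with which Roxy wins from $v$ when Sam has $y$. In continuous poorman parity games without rewards, a strongly connected arena is trivial: one of the players wins with any positive share of the money [4]. Our first example shows that rewards destroy this zero–one law, however rich the players are.

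**Example 1.1 (Rewards change the ratio).** Take the vertices $g,f,f'$ and the edges
$$g\to g,\qquad g\to f,\qquad f\to g,\qquad f\to f',\qquad f'\to f.$$
Roxy wins ties and wants to visit $g$ infinitely often. The only reward is $k\ge1$ coins for Sam at $f'$.

Roxy bids $0$ at $g$, so Sam spends a coin whenever he moves to $f$. If he has $i$ coins at $f$, she bids $\min(k,i)$. Beating this bid is impossible or costs more than the reward, so he does it only finitely often.

Conversely, Sam can beat every bid of $0$ at $g$, and he can beat every bid below $\min(k,i)$ at $f$ without a net loss. Each visit to $g$ then costs Roxy at least one coin. This gives
$$th_g(y)=\sum_{i=0}^{y-1}\min(k,i)=ky-\tfrac{k(k+1)}2\qquad(y\ge k).$$
Asymptotically Roxy needs the share $k/(k+1)$ of the money. In the continuous game without rewards, any positive share suffices.

**Example 1.2 (One coin can collapse the ratio).** In the same game, also pay Roxy one coin at $f$. She can now wait until she has $k$ coins and then bid $k$ at $f$ until Sam gives way. Hence $th_g(y)=0$ for all $y$, although Sam earns $k$ times as much as she does on the loop through $f'$.

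**Related work.** Without rewards, Avni et al. [5] show that discrete poorman reachability thresholds on *acyclic* graphs lie in a "pipe" of constant width and are eventually periodic. Discrete Richman parity games [6] have a constant total budget, and so finitely many configurations. Bidding games with charging [3] allow rewards and Büchi objectives, but their bids are continuous and the budgets are rescaled in every round.

The name "belt theorem" comes from simulation between one-counter nets [1, 13, 14, 15]. There the counter updates are bounded and the objective is reachability or safety. In a DPBGr, a single bid may consume a whole budget.

**Results.** Assume throughout that the winner of a tie depends only on the current vertex. We prove the following.

1. On a strongly connected arena with a prefix-independent Borel objective, the winner is decided by a linear inequality in the budgets, except inside a belt. The width of the belt is bounded independently of the objective (Theorem 4.3).
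2. On a strongly connected arena with a parity objective, the slope of the belt is rational and the winning regions are effectively semilinear. The threshold problem is EXPSPACE-complete, already for Büchi objectives (Theorem 7.4).
3. On any arena with a prefix-independent Borel objective, the threshold ratio exists. It solves the continuous poorman equations, with boundary values given by the belts of the bottom components. For ω-regular objectives it is algebraic and computable (Theorem 8.1 and Corollary 8.2).

To our knowledge, no earlier work solves DPBGr with Büchi or parity objectives. We borrow a bidding technique from [18], but none of our proofs depends on its results.

## 2 Preliminaries

**Graphs and objectives.** An *arena* is a finite directed graph $(V,E)$ in which every vertex has a successor. An objective $Win\subseteq V^\omega$ is *prefix-independent* if adding or deleting a finite prefix never affects membership. Müller objectives and mean-payoff threshold objectives are examples.

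A *parity* objective gives each vertex a priority in $\mathbb N$, and requires that the largest priority seen infinitely often be even. *Büchi* objectives use the priorities $1$ and $2$. An *ω-regular* objective is given by a deterministic parity automaton over $V$.

**Results used.** We rely on four published results.

**Fact 2.1 ([17]).** Turn-based games on countable graphs with Borel objectives are determined.

**Fact 2.2 ([8, 19, 20]).** Consider turn-based parity games with finitely many control states and one counter in $\mathbb N$, with unit updates and zero tests. The winner from counter value $0$ can be decided in polynomial space. For each control state, the set of winning counter values is effectively ultimately periodic.

**Fact 2.3 ([9]).** An *energy parity game* is a finite turn-based game with integer weights. The energy player wins with credit $k$ if he satisfies a parity condition while the running sum of weights stays at least $-k$. Whether some credit suffices from a given state is in NP ∩ coNP. If none does, the opponent has a memoryless strategy that defeats every credit.

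**Fact 2.4 ([15, Theorem 1]).** A *countdown game* has states owned by Eve or Adam. Its rules change the state and subtract a positive integer, written in binary, from a counter that must remain nonnegative. Eve wins iff a designated state is reached with counter $0$. Deciding whether Eve wins from a given state for *some* initial counter value is EXPSPACE-complete.

## 3 Bidding Games with Rewards

**Definition 3.1 (DPBGr [18]).** A DPBGr $\mathcal G$ consists of an arena, rewards $r_r,r_s:V\to\mathbb N$, an objective $Win$ for Roxy, and a tie-breaking rule. The rule names the winner of ties at each vertex. We put $\kappa_v=1$ if Roxy wins ties at $v$, and $\kappa_v=0$ otherwise.

In a *configuration* $(v,x,y)$, the token is at $v$, Roxy has $x\in\mathbb N$ and Sam has $y\in\mathbb N$. The players simultaneously choose a successor of $v$ and an integer bid within their budgets. The winner pays that bid to the bank and moves the token to the chosen successor $u$. Then Roxy receives $r_r(u)$ and Sam receives $r_s(u)$.

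Roxy *wins* a configuration if she has a pure strategy, possibly history-dependent, that forces a path in $Win$. Sam wins it if he can force a path outside $Win$.

We write $n=|V|$, and $R$ for the maximum of $1$ and all rewards.

**Problem 3.2 (Threshold budget).** Let $th_v(y)\in\mathbb N\cup\{\infty\}$ be the least $x$ such that Roxy wins $(v,x,y)$. Given $\mathcal G,v,x,y$, with all numbers in binary, is $x\ge th_v(y)$?

**Problem 3.3 (Threshold ratio).** Does
$$\rho(v)=\lim_{y\to\infty}\frac{th_v(y)}{th_v(y)+y}$$
exist, and what is its value? The quotient is read as $1$ when $th_v(y)=\infty$.

We use two simple facts freely. The first is *monotonicity*: a winner still wins with more money or against a poorer opponent, by pretending that nothing has changed. The second is *symmetry*: we may exchange the players and complement the objective.

As in [2, 18], we pass to a turn-based game $\mathcal G_r$. At $(v,x,y)$, Roxy *announces* an amount $a\le x$. Sam may *concede*, in which case Roxy pays $a$ and picks the successor. If $a+\kappa_v\le y$, he may instead *outbid*, in which case he pays $a+\kappa_v$ and picks the successor. Rewards are then paid as before.

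**Claim 3.4 (Determinacy).** For a Borel objective, every configuration of $\mathcal G$ has a winner, and it is the same as in $\mathcal G_r$.

The proof is in the appendix. From now on, all strategies are described in $\mathcal G_r$.

**Notation 3.5.** For $\theta\in[0,1]$, Roxy's *surplus* over the share $\theta$ is
$$S_\theta(x,y)=x-\theta(x+y)=(1-\theta)x-\theta y.$$

## 4 Reserves and the Belt Theorem

In this section the arena is strongly connected and $Win$ is Borel and prefix-independent. The main idea is that winning budgets can be added. A player follows one strategy until the opponent overspends, and then starts afresh with money that was set aside.

**Notation 4.1.** Let $\langle v,x,y\rangle=(v,\,x+r_r(v),\,y+r_s(v))$ be the configuration obtained by entering $v$ with budgets $x,y$. A pair $(x,y)$ is a *reserve* for a player if that player wins $\langle u,x,y\rangle$ for every $u\in V$.

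**Claim 4.2 (Adding a reserve).** If Roxy wins $(v,x,y)$ and $(x',y')$ is a reserve for her, then she wins $(v,x+x',y+y'+1)$. If Sam wins $(v,x,y)$ and $(x',y')$ is a reserve for him, then he wins $(v,x+x'+1,y+y')$.

*Proof.* Roxy pretends that the initial budgets are $x,y$ and follows her winning strategy. If Sam never pays more than his pretended budget, she wins.

Otherwise, consider the first time that he does, and let $u$ be the vertex he moves to. The configuration is $\langle u,x'',y''\rangle$ with $x''\ge x'$ and $y''\le y'$. Roxy wins from there, and the prefix does not matter. The second statement is symmetric. ∎

**Theorem 4.3 (Belt theorem).** Let $\mathcal G$ be a strongly connected DPBGr with a prefix-independent Borel objective. Put
$$K=n(nR+1),\qquad C=(R+1)(K+2)^n .$$
There is a unique $\rho\in[0,1]$ such that, at every vertex, Roxy wins whenever $S_\rho(x,y)\ge C$ and Sam wins whenever $S_\rho(x,y)\le -C$.

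*Proof.* Two different values of $\rho$ would give a configuration won by both players, so $\rho$ is unique if it exists.

*Step 1: $(K,0)$ is a reserve for Roxy, or $(0,K)$ is a reserve for Sam.* Suppose the latter fails, so that Roxy wins some $\langle u,0,K\rangle$. From any $\langle v,K,0\rangle$ she follows a path to $u$ with between $1$ and $n$ edges, announcing $nR+1$ each time. In these rounds Sam has at most $nR$, so he must concede. The play reaches $\langle u,x,y\rangle$ with $y\le nR\le K$, which Roxy wins.

By symmetry, assume that $(K,0)$ is a reserve for Roxy. Let $T_v(y)$ be the least $x\ge0$ such that she wins $\langle v,x,y\rangle$. Monotonicity and Claim 4.2 give
$$T_v(0)\le K,\qquad T_v(y)\le T_v(y+1)\le T_v(y)+K. \tag{1}$$
Put $m(y)=\min_vT_v(y)$ and $M(y)=\max_vT_v(y)$.

*Step 2: $M(y)-m(y)\le D$, where $D=(R+1)(K+2)^{n-1}$.* Fix $y$. Suppose that $T_v(y)\le m(y)+d$, put $e=d+R+1$, and let $u$ be a successor of $v$.

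Let $a$ be Roxy's winning announcement at $\langle v,T_v(y),y\rangle$. She still wins if Sam concedes, so $T_v(y)+R-a\ge m(y)$. Hence $a+1\le e$.

If $y\ge e$, Sam can outbid and move to $u$, and Roxy wins then too. So $T_u(y-e)\le T_v(y)+R$, and (1) gives
$$T_u(y)\le m(y)+d+R+Ke .$$
If $y<e$, the same bound holds because $T_u(y)\le K(y+1)\le Ke$.

Following an edge therefore replaces $e$ by $(K+1)e+R\le(K+2)e$. Start with $e=R+1$ at a vertex attaining $m(y)$. Every vertex is at most $n-1$ edges away, which proves the bound.

*Step 3: the slope.* For every $z$, the pair $(M(z),z)$ is a reserve for Roxy. If $m(y)\ge1$, the pair $(m(y)-1,y)$ is a reserve for Sam. Repeated use of Claim 4.2 gives, for all $k\ge0$,
$$m(k(z+1))\le m(0)+kM(z),\qquad m(ky)\ge k\,m(y).$$
The second inequality forces $m(0)=0$. Together they give
$$(z+1)\,m(y)\le m(y(z+1))\le y\,M(z).$$
Let $\lambda=\inf_z M(z)/(z+1)$. Then $m(y)\le\lambda y\le M(y)$, and Step 2 yields $|T_v(y)-\lambda y|\le D$ for all $v,y$.

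Put $\rho=\lambda/(1+\lambda)$, so that $S_\rho(x,y)=(x-\lambda y)/(1+\lambda)$. Note that $C>D+R$.

If $S_\rho\ge C$, then $x-r_r(v)\ge T_v(y)$, so Roxy wins $(v,x,y)$ by monotonicity.

If $S_\rho\le-C$, then $x<\lambda(y-R)-D$. Hence $y>R$ and $x<T_v(y-r_s(v))$, so Sam wins $(v,x,y)$. ∎

We call $\rho$ the *ratio* of $\mathcal G$. It is the threshold ratio at every vertex.

## 5 The Ratio of a Parity Game Is Rational

In Sections 5–7 the arena is strongly connected and the objective is a parity objective. The proof of Theorem 4.3 does not say how to find $\rho$, so we first narrow it down to a finite set.

We use a first-cycle game [12], similar to the slope game of [13] and the good-for-energy game of [9]. An extra stopping rule takes care of unbounded bids.

**Notation 5.1.** Let $Q=2^n(2R+1)$. A *candidate* is a fraction in $[0,1]$ with denominator at most $2Q$.

**Claim 5.2.** The ratio $\rho$ is a candidate.

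*Proof.* The values $0$ and $1$ are candidates, so by symmetry assume $0<\rho\le\frac12$. Let $\lambda=\rho/(1-\rho)\le1$. It suffices to show that $\lambda$ is a fraction with denominator at most $Q$. Suppose it is not.

The *effect* of a sequence of rounds is the net change $(\Delta x,\Delta y)$ of the budgets, and its *weight* is $\Delta x-\lambda\Delta y$. Let $\eta$ be the least absolute weight of a nonzero integer vector with $|\Delta y|\le Q$. Then $0<\eta\le\lambda$. For these vectors, the sign of the weight is unchanged when $\lambda$ is replaced by $\mu_\pm=\lambda\pm\eta/(2Q)$.

The finite game $\mathcal F(v)$ starts at $v$ and is played like $\mathcal G_r$, without budget constraints.

- If the total weight becomes negative, the game stops and Sam wins.
- Otherwise it stops when a vertex repeats. Roxy then wins iff the cycle has positive weight, or has weight zero and an even maximal priority.

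This game lasts at most $n$ rounds, so it is determined.

Let $w_i$ be the weight after $i$ rounds. If Roxy next announces more than $w_i+R$, Sam wins at once by conceding. A winning strategy for Roxy never makes such an announcement, and we may assume that a winning strategy for Sam always concedes it.

Under either winning strategy we therefore have $w_{i+1}\le 2w_i+2R+1$, and hence $w_i+2R+1\le2^i(2R+1)$. It follows that Sam pays at most $Q$ in total, and that every segment of the play has $|\Delta y|\le Q$. Also, a winning strategy for Roxy announces at most $Q$.

A winning strategy in $\mathcal F$ can be used forever. Its owner keeps a record of the play and consults the strategy on that record. When the game stops with a cycle, the cycle is deleted from the record. When it stops with negative total weight, Sam deletes the whole record and restarts at the current vertex.

The record never holds more than $n$ rounds. So if almost all deleted pieces are cycles with even (odd) maximal priority, the play is in (outside) $Win$.

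*Case 1: Roxy wins some $\mathcal F(v)$.* Since $\mu_-<\lambda$, there are budgets with $x-\mu_-y\ge Q$ and $S_\rho(x,y)\le-C$. Let her use the strategy from $(v,x,y)$. The record and all deleted cycles have nonnegative weight, also with respect to $\mu_-$. So $x-\mu_-y\ge Q$ persists, and she can afford her announcements.

If infinitely many deleted cycles have positive weight, then $S_\rho$ tends to $+\infty$. She switches to a winning strategy once $S_\rho\ge C$. Otherwise almost all deleted cycles are even. She wins in both cases, contradicting Theorem 4.3.

*Case 2: Sam wins every $\mathcal F(v)$.* Take budgets with $\mu_+y-x\ge5Q$ and $S_\rho(x,y)\ge C$. Deleted pieces have nonpositive weight with respect to $\mu_+$. The record has $\Delta x\le Q$ and $\Delta y\ge-Q$. As $\mu_+\le2$, we always have $\mu_+y-x\ge2Q$. Thus $y\ge Q$, and Sam can afford his payments.

If infinitely many deleted pieces have negative weight, then $S_\rho$ eventually drops below $-C$ and he switches to a winning strategy. Otherwise almost all of them are odd cycles. Again Theorem 4.3 is contradicted. ∎

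## 6 Bounded Thresholds

In this section the largest priority is even, which can be arranged by symmetry. We decide whether $\rho=0$, that is, whether one fixed budget beats every budget of Sam. For reachability, the growth strategies of [18] give a sufficient condition for this property. For parity we obtain an exact test.

The first tool is an adaptation of the geometrically increasing bids used in [16, 18].

**Claim 6.1 (Excursions).** Let $\ell\ge1$ be an integer, $\theta\in[1/\ell,1]$, $z\in V$ and $H_\ell=(nR+1)(\ell+1)^n$. From any configuration with $S_\theta\ge H_\ell$, Roxy can force a visit to $z$ after at least one round, arriving with $S_\theta$ reduced by at most $H_\ell$.

*Proof.* Let $a_j=(nR+1)(\ell+1)^{j-1}$. Then $a_j-nR=1+\ell\sum_{i<j}a_i$. In an *attempt*, Roxy follows a path to $z$ with between $1$ and $n$ edges, announcing $a_1,a_2,\dots$. When Sam outbids, she starts a new attempt.

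If he outbids in round $j$, she has paid $\sum_{i<j}a_i$ and his net loss is at least $a_j-nR$. So a failed attempt lowers his budget and does not lower $S_\theta$. Only finitely many attempts can fail.

The successful attempt lowers $S_\theta$ by at most $\sum_{j\le n}a_j+nR\le H_\ell$. Every attempt is affordable, because it starts with $x\ge S_\theta\ge H_\ell$. ∎

**Definition 6.2 (Components).** A *component* is a set $U\subseteq V$ inducing a strongly connected subgraph with at least one edge. Let $top(U)$ be its set of vertices of maximal priority, and call $U$ *even* or *odd* according to that priority. The *children* of $U$ are the maximal components contained in $U\setminus top(U)$.

Roxy *escapes $U$ at price $c$* if, from every $(v,x,y)$ with $v\in U$ and $x\ge c$, she can ensure that the play either stays in $U$ and is in $Win$, or leaves $U$ with her budget at least $x-c$.

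It suffices to check this for $x=c$, since she can set the rest aside. The descendants of $V$, including $V$, form a tree with at most $n$ nodes.

Fix a component $U$ in this tree. Suppose that Roxy escapes all of its children at a price $c\ge R$, and put
$$A=2nc,\qquad N=n(2A+1),\qquad X_0=(N+1)R .$$
Note that $A\ge2nR$, $X_0>NR$ and $X_0>2A+R$.

**Definition 6.3 (Window game).** For $X\ge X_0$, the game $\mathcal W(X)$ has the states $(v,\xi)$ with $v\in U$ and $\xi\in\{-A,\dots,A\}$. There are at most $N$ of them.

A round is played as in $\mathcal G_r$, without budget constraints and with announcements at most $X$. Roxy's net gain is added to $\xi$. Sam's net gain is the *weight* of the round, and the round emits the priority of the vertex entered.

- If the token leaves $U$ or $\xi>A$, the game stops in Roxy's favour.
- Otherwise, if $\xi<-A$, it stops in Sam's favour.
- If the game continues and $U$ is odd, Sam may *save a coin*. This lowers the weight of the round by $1$ and emits the priority of $top(U)$.

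Sam wins with credit $k$ if the running sum of weights stays at least $-k$, and the play either stops in his favour or is infinite with an odd largest recurring priority.

This is an energy parity game in which Sam is the energy player. We say that he *wins* if some credit suffices.

**Claim 6.4 (The bound on bids is irrelevant).** If Sam wins $\mathcal W(X_0)$ from $(v,0)$, then he wins $\mathcal W(X)$ from $(v,0)$ for every $X\ge X_0$.

*Proof.* Otherwise Fact 2.3 gives Roxy a memoryless strategy $\pi$ in $\mathcal W(X)$ that defeats all credits. Let $\pi'$ truncate its announcements at $X_0$ and keep its choices of successors.

Conceding an announcement of at least $X_0$ stops the game, with an outcome that depends only on the successor. So $\pi$ and $\pi'$ induce the same graph of rounds. The weights differ only on *heavy* rounds, in which an announcement of at least $X_0$ is outbid.

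Sam beats $\pi'$ with some credit. If he does so by a finite play, that play also beats $\pi$ with a larger credit.

If the play is infinite, it contains a closed walk of nonnegative weight and odd maximal priority. To see this, cut a suffix at visits to a recurring state, so that each piece has that maximal priority. The pieces cannot all have negative weight.

If this walk has no heavy round, repeating it beats $\pi$. Otherwise, decompose it into simple cycles. Those with a heavy round have weight at most $NR-X_0<0$. So one of the cycles has positive weight and no heavy round. Inserting enough copies of it makes the walk nonnegative under $\pi$ as well, and again Sam beats $\pi$. ∎

**Claim 6.5.** If Sam wins $\mathcal W(X_0)$ from some $(v_0,0)$, then $\rho>0$.

*Proof.* By Claim 6.4, each $\mathcal W(X)$ has a sufficient credit $k(X)$ from $(v_0,0)$. Let $w(x)=2n(x+2A+1)$.

Suppose the token is in $U$ and Roxy has at most $x+A$. By outbidding at most $2n$ times, Sam can *return* to $v_0$ through a vertex of $top(U)$, staying in $U$. This costs him at most $w(x)$ and gives Roxy at most $A$. Define
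$$\Psi(-1)=0,\qquad \Psi(x)=\Psi(x-1)+k(X_0+x+A)+w(x).$$

We show that Sam wins $(v_0,x,y)$ whenever $y\ge\Psi(x)$. Taking $x=C$ then rules out $\rho=0$.

Sam plays in phases, each starting in such a configuration. In a phase he follows his strategy for $\mathcal W(X_0+x+A)$, and saved coins simply remain in his budget. Roxy has at most $x+A$, so her announcements are legal in that game. After each round he has at least $\Psi(x-1)+w(x)\ge R$, so each payment is affordable before the reward arrives.

A phase can end in two ways.

- The window game stops, necessarily in his favour. Roxy has less than $x-A$. Sam returns, arriving with budgets $x'<x$ and $y'\ge\Psi(x-1)\ge\Psi(x')$.
- $U$ is odd and a round leaves him with at least $\Psi(x+2A)+w(x)$. He then returns, arriving with $x'\le x+2A$ and $y'\ge\Psi(x')$.

In both cases a new phase starts.

In an endless phase he saves only finitely many coins, since otherwise his budget would tend to infinity and end the phase. So an endless phase lies outside $Win$.

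If there are infinitely many phases, the second case must occur, so $U$ is odd. The play then stays in $U$ and visits $top(U)$ infinitely often, and Sam wins. ∎

**Claim 6.6.** If Sam wins $\mathcal W(X_0)$ from no state $(v,0)$, then Roxy escapes $U$ at price $c'=A+X_0\le8n^2Rc$.

*Proof.* For each $v\in U$, let $\pi_v$ be a memoryless strategy that defeats all credits from $(v,0)$. Roxy plays in phases. A phase starts at some $v\in U$ with $x\ge c'$, and follows $\pi_v$. Her budget stays at least $x-A\ge X_0$, so she can afford her announcements.

The running sum of weights is bounded below, because Sam's real budget is nonnegative. Hence an endless phase is in $Win$, and no phase stops in Sam's favour. If the token leaves $U$, she has escaped. The remaining possibility is that the phase ends with her budget increased by more than $A$.

*Suppose $U$ is even.* She spends the gain on a visit to $top(U)$. Inside a child she uses her escape strategy, and elsewhere she announces $0$. Unless the play stays in a child forever and is in $Win$, the token advances through the acyclic graph of strongly connected components of $U\setminus top(U)$. It leaves $U$ or reaches $top(U)$, at a cost of at most $nc\le A$.

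In the latter case she starts a new phase. With infinitely many phases, the play is in $Win$.

*Suppose $U$ is odd.* She starts a new phase immediately. No cycle reachable under $\pi_v$ has positive weight, since Sam could repeat it forever and save a coin each time. So Sam gains at most $NR$ in a phase.

After $k$ phases we have $x\ge kA$ and $y\le y_0+kNR$, where $y_0$ is his initial budget. For $\ell=NR+2$ this gives $S_{1/\ell}\ge k/\ell-y_0$. Eventually Claim 6.1 lets her reach $top(V)$. That set lies outside $U$, because $V$ is even. ∎

**Corollary 6.7.** When the largest priority is even, whether $\rho=0$ can be decided in exponential space.

*Proof.* Process the tree of components from the leaves upwards, taking $c=R$ at the leaves. At each node, solve $\mathcal W(X_0)$ by Fact 2.3. If Sam wins from some $(v,0)$, then $\rho>0$. Otherwise Claim 6.6 gives a price for that node.

If Roxy escapes the root $V$, one fixed budget beats every budget of Sam, so $\rho=0$. All prices are at most $R(8n^2R)^n$, so every window game has exponential size. ∎

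## 7 Solving Strongly Connected Parity Games

Inside a belt of rational slope, one budget determines the other up to a bounded amount. The game there needs only one counter.

**Definition 7.1 (Belt game).** Let $L=C+H_{2Q}$. For a candidate $\theta<1$, the game $\mathcal G^\theta$ is $\mathcal G_r$ stopped at the first configuration with $|S_\theta|>L$. Roxy wins a stopped play iff $S_\theta>L$. Infinite plays are judged by $Win$.

A candidate $\theta\in(0,1)$ is *sustainable* if Roxy wins $\mathcal G^\theta$ from every configuration with $S_\theta\ge C$.

**Claim 7.2.** The winner of $\mathcal G^\theta$ from a given configuration can be decided in exponential space, and so can sustainability. The winning regions of $\mathcal G^\theta$ are effectively semilinear.

*Proof.* Write $\theta=p/q$ with $q\le 2Q$. Store the vertex and the integer $j=qS_\theta\in[-qL,qL]$ in the control state, and store $y$ in the counter. Then $x=(j+py)/(q-p)$.

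If Roxy announces more than $q(2L+R)$, a concession takes $S_\theta$ below $-L$. Such announcements can therefore be omitted. For the others, the conditions $a\le x$ and $a+\kappa_v\le y$ compare the counter with constants of exponential size.

These comparisons and the updates can be implemented by chains of unit steps and zero tests. So can the initial counter value. We obtain a one-counter parity game of exponential size, to which Fact 2.2 applies.

For sustainability, let Sam choose the initial configuration. Every pair of budgets with $C\le S_\theta\le L$ has the form $(x_0,y_0)+k(p,q-p)$, where $x_0<p$ or $y_0<q-p$. The numbers $x_0,y_0$ are exponentially bounded. Sam picks $(v,x_0,y_0)$ and then adds $q-p$ to the counter as often as he likes, in a loop of even priority. ∎

**Claim 7.3.** Suppose the largest priority is even and $\rho>0$. Then $\rho$ is the least sustainable candidate, or $1$ if there is none.

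*Proof.* Suppose $\rho<1$. It is a candidate by Claim 5.2. When $S_\rho\ge C$, Roxy has a winning strategy in $\mathcal G_r$. That strategy never reaches $S_\rho\le-C$, so it also wins $\mathcal G^\rho$. Thus $\rho$ is sustainable.

Conversely, let $\theta$ be sustainable, and start with $S_\theta\ge C$. Roxy follows a winning strategy for $\mathcal G^\theta$. If that game stops, then $S_\theta>C+H_{2Q}$. By Claim 6.1 she can visit a vertex of the largest priority while keeping $S_\theta\ge C$ on arrival, and then start again.

She wins whether this happens finitely or infinitely often. So she wins every configuration with $S_\theta\ge C$, and Theorem 4.3 forces $\rho\le\theta$. ∎

**Theorem 7.4.** For strongly connected DPBGr with parity objectives:

1. The ratio $\rho$ is rational, has denominator at most $2^{n+1}(2R+1)$, and is computable in exponential space.
2. The winning regions are effectively semilinear. If $\rho<1$, there is a computable $P\ge1$ such that $th_v(y+P)=th_v(y)+\frac{\rho}{1-\rho}P$ for all $v$ and all large $y$.
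3. The threshold problem is EXPSPACE-complete. Hardness holds already for Büchi objectives with all ties won by Roxy.

*Proof.* For (1), exchange the players if necessary so that the largest priority is even. Then use Claim 5.2, Corollary 6.7 and Claims 7.2 and 7.3.

Once $\rho$ is known, exchange the players if necessary so that $\rho<1$. By Theorem 4.3, the games $\mathcal G$ and $\mathcal G^\rho$ have the same winner from every configuration. Claim 7.2 now gives semilinearity and the upper bound in (3).

For periodicity, write $\rho=p/q$. Let $P$ be a common multiple of $q-p$ and the periods given by Fact 2.2. Adding $(pP/(q-p),P)$ to the budgets preserves the control state, and for large $y$ it preserves the winner.

The lower bound is Lemma A.1. It simulates a countdown game on a belt of slope $1$, where a player who deviates hands the opponent a lead that suffices to win. ∎

**Corollary 7.5.** On strongly connected arenas, the winning regions are effectively semilinear for every prefix-independent ω-regular objective.

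*Proof.* By prefix independence, every reachable state of the automaton accepts $Win$. Take a bottom component of the product of the arena with the reachable part of the automaton. Every path of the arena lifts to it, so it contains a copy of every vertex. Apply Theorem 7.4 to this component. ∎

## 8 Approximation on Arbitrary Arenas

We now drop strong connectivity. Rewards turn out to affect the threshold ratio only through the bottom strongly connected components.

For $g:V\to[0,1]$, let $g^-(v)$ and $g^+(v)$ be the least and greatest values of $g$ on the successors of $v$. The continuous poorman game is governed by the function [16]
$$F(a,b)=\frac b{1+b-a}.$$

**Theorem 8.1.** Let $\mathcal G$ be a DPBGr with a prefix-independent Borel objective. There is a unique $\rho:V\to[0,1]$ that agrees on each bottom component with the ratio of that component, and satisfies
$$\rho(v)=F(\rho^-(v),\rho^+(v))$$
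at all other vertices. For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that

- Roxy wins $(v,x,y)$ if $x\ge(\rho(v)+\varepsilon)(x+y)+C_\varepsilon$;
- Sam wins $(v,x,y)$ if $x\le(\rho(v)-\varepsilon)(x+y)-C_\varepsilon$.

In particular, the threshold ratio at $v$ exists and equals $\rho(v)$.

*Proof.* Consider $F$ on the domain $a\le b$, $0\le b\le1$, where $a$ may be negative. It is nondecreasing in both arguments, and strictly increasing in $b$ when $a<1$. It also satisfies $a\le F(a,b)\le b$.

*Uniqueness.* We use a maximum principle, in the spirit of [16]. Let $g,h$ be solutions, and suppose that $\delta=\max(g-h)>0$ is attained at $v$. Then $v$ is not in a bottom component. Put $a=g^-(v)$ and $b=g^+(v)$, so that $b\ge g(v)\ge\delta$. We have
$$h(v)\ \ge\ F(a-\delta,h^+(v))\ \ge\ F(a-\delta,b-\delta)\ =\ g(v)-\frac{\delta}{1+b-a}\ \ge\ h(v).$$
Equality throughout gives $a=b$ and $h^+(v)=b-\delta$. So every successor of $v$ also attains $\delta$. Following a path to a bottom component gives a contradiction.

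*Existence.* Let $g_0$ and $h_0$ have the prescribed values on the bottom components, and the values $1$ and $0$, respectively, elsewhere. Iterate the equation at the non-bottom vertices to obtain $g_k$ and $h_k$. These sequences are monotone, and by continuity their limits are solutions. Hence $g_k\downarrow\rho$ and $h_k\uparrow\rho$.

*Strategies.* We show by induction on $k$ that Roxy wins $(v,x,y)$ if
$$S_{g_k(v)}(x,y)\ge C+k(R+1).$$
In a bottom component this follows from Theorem 4.3. Elsewhere it is vacuous for $k=0$, since $S_1=-y$.

For the step from $k$ to $k+1$, put $t=x+y$, $a=g_k^-(v)$, $b=g_k^+(v)$ and $f=(b-a)/(1+b-a)$. Then
$$g_{k+1}(v)=F(a,b)=a+(1-a)f=b(1-f)\ge f .$$
Roxy announces $\lfloor ft\rfloor$, which she can afford. If Sam concedes, she moves to a successor of value $a$, where
$$S_a\ge x-at-(1-a)ft-R=x-F(a,b)\,t-R .$$
If he outbids, he pays at least $ft-1$. At his chosen successor $u$,
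$$S_{g_k(u)}\ge S_b\ge x-b(t-ft+1)-R\ge x-F(a,b)\,t-(R+1).$$
The induction hypothesis applies in both cases.

Since $1-F(a,b)=F(1-b,1-a)$, symmetry shows that Sam wins if $S_{h_k(v)}\le-C-k(R+1)$. Choose $k$ with $g_k-h_k\le\varepsilon$ everywhere, and put $C_\varepsilon=C+k(R+1)$. ∎

**Corollary 8.2.** For every DPBGr with an ω-regular objective, the threshold ratios exist and are computable algebraic numbers. For rational $\varepsilon>0$, a constant $C_\varepsilon$ as above is computable.

*Proof.* Take the product with the automaton, which inherits the rewards and the tie-breaking rule. Theorem 7.4 computes rational ratios for its bottom components. The function $\rho$ is then the unique point of a semialgebraic set defined over $\mathbb Q$. It is therefore algebraic, and computable by quantifier elimination [7]. To compute $C_\varepsilon$, iterate until $g_k-h_k\le\varepsilon$. ∎

**Remark 8.3.** For reachability with an absorbing target, the bottom ratios are $0$ at the target and $1$ elsewhere, whatever the rewards. Theorem 8.1 then gives the continuous threshold ratios, in agreement with the large-budget approximation in [18]. Example 1.1 shows that this independence from rewards already fails for Büchi objectives.

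## 9 Discussion

Parity bidding games without rewards are classically solved by treating the bottom components first and then reaching them [4, 10]. With rewards, this division survives at the level of ratios, but the bottom components are no longer trivial. Each has a rational ratio of its own, and deciding its exact thresholds is EXPSPACE-complete.

Our exact algorithm needs strong connectivity. On other arenas, including reachability games with an absorbing target, we determine only the asymptotic ratio.

For mean-payoff objectives, Theorems 4.3 and 8.1 show that the threshold ratios exist, but we do not show how to compute them. It would be interesting to relate them to random-turn games, as is possible with continuous bids and no rewards [4].

## A Omitted Proofs

**Proof of Claim 3.4.** The argument is a direct form of the local determinacy argument of [2]. By Fact 2.1, $\mathcal G_r$ is determined. Its winner plays $\mathcal G$ by maintaining a simulated play of $\mathcal G_r$ with the same vertices. The winner's simulated budget is never above the real one, and the opponent's is never below it.

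If Roxy is the winner, she bids her announcement $a$, together with the successor she would choose after a concession. If Sam wins the auction, he pays at least $a+\kappa_v$, and she records that he outbid. Otherwise she records a concession.

If Sam is the winner, let $x'$ be Roxy's simulated budget. Let $a^*$ be the least announcement that his strategy concedes, or $x'+1$ if there is none.

If $a^*=0$, he bids $0$. Whatever move follows, he records it as Roxy's move after a conceded announcement of $0$.

If $a^*\ge1$, he bids $a^*-1+\kappa_v$, together with the successor he would choose after outbidding $a^*-1$. If he wins the auction, he records that round. Otherwise Roxy has paid at least $a^*$, and he records a concession of $a^*$ followed by her move.

In all cases the invariants hold and the simulated play follows the winning strategy. ∎

**Lemma A.1.** The threshold problem is EXPSPACE-hard for strongly connected Büchi DPBGr in which Roxy wins all ties.

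*Proof.* We reduce from the problem in Fact 2.4.

**Normal form.** First convert the countdown game to a *program* with an initial node $q_0$ and three kinds of nodes:

- choice nodes of Eve or Adam, with successors $q_1,q_2$;
- nodes $\mathrm{sub}(k)$ with $k\ge1$, which subtract $k$ from the counter $m$ and go to a successor $q_1$;
- terminal tests $[\ge j]$ and $[<j]$ with $j\ge0$, which Eve wins iff $m$ passes the test.

A branch on "$m\ge j$" is implemented by letting Eve claim an outcome. Adam then chooses between testing her claim and continuing with it. The tests $[\ge0]$ and $[<0]$ provide constant outcomes.

For each state of the countdown game, the program first checks for Eve's target, and then for a deadlock, which Adam wins. The owner next picks a rule and loses if it is disabled. Otherwise the subtraction is performed. Unreachable nodes are deleted.

The program has polynomial size, and each of its cycles contains a subtraction. For every initial $m$, the winner of the countdown game can force a favourable test without the counter ever becoming negative.

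**The arena.** Let $Z\ge1$ be the largest subtracted number (or $1$ if there is none), and let $B=Z(Z+2)$. At a test with constant $j$, write $J=B+j$.

We put rewards on edges. A label $i\ge0$ pays Roxy $i$, and a label $i<0$ pays Sam $-i$. This abbreviates subdividing the edge by a fresh non-accepting vertex that carries the reward. Winning strategies carry over by paying nothing at fresh vertices and ignoring the opponent's payments there.

The vertices are the program nodes, a copy $\hat q$ of each node $\mathrm{sub}(k)$ and $[<j]$, and four vertices $g,f,e,p$. Only $g$ is accepting. Roxy's *lead* is
$$s=\begin{cases}x-y+1+k&\text{at the copy of }\mathrm{sub}(k),\\ x-y&\text{at } f \text{ and at the copy of }[<j],\\ x-y+1&\text{elsewhere.}\end{cases}$$

Roxy's payments lower the lead and Sam's payments raise it. The remaining change along an edge is its *shift*. The table lists the edges, their shifts, and a *price* used in the strategies below.

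| Vertex | Edges (labels) | Shifts | Price |
|---|---|---|---|
| Eve's choice | $q_1\,(0)$, $q_2\,(0)$ | $0,\ 0$ | $0$ |
| Adam's choice | $q_1\,(0)$, $q_2\,(-1)$ | $0,\ -1$ | $0$ |
| $\mathrm{sub}(k)$ | $\hat q\,(0)$, $g\,(-k-1)$ | $k,\ -k-1$ | $k$ |
| copy of $\mathrm{sub}(k)$ | $g\,(2k-1)$, $q_1\,(0)$ | $k-1,\ -k$ | $k$ |
| $[\ge j]$ | $g\,(J)$, $g\,(-J-1)$ | $J,\ -J-1$ | $J+1$ |
| $[<j]$ | $\hat q\,(1)$ | $0$ | $0$ |
| copy of $[<j]$ | $g\,(J-1)$, $g\,(-J-3)$ | $J,\ -J-2$ | $J+1$ |
| $g$ | $g\,(0)$, $f\,(0)$, $e\,(0)$ | $0,\ -1,\ 0$ | $1$ |
| $f$ | $g\,(0)$, $f\,(-1)$ | $1,\ -1$ | $1$ |
| $e$ | $g\,(B)$, $g\,(-B-1)$, $p\,(0)$ | $B,\ -B-1,\ 0$ | $B+1$ |
| $p$ | $p$ (one coin each), $q_0\,(0)$ | $0,\ 0$ | $1$ |

Every vertex reaches $g$, and $g$ reaches $f$ and, through $e$ and $p$, the whole program. So the arena is strongly connected. We show that Roxy wins $(p,B,B+1)$ iff Eve wins the program for some initial $m$.

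**(a) Sam wins if $s\le-2$ at $p$, or $s\le-1$ at any other vertex.**

He outbids exactly the announcements below the price, and then takes the second listed edge. He can afford this, because $s\le-1$ implies $y>x$.

No shift exceeds the price, so a concession never raises the lead. Except at $p$, the edge he takes after outbidding has shift at most minus the price, so outbidding does not raise it either. At $p$, outbidding raises the lead by $1$ and leaves $p$. The token enters $p$ from $e$ only after Roxy has paid at least $B+1$. Hence the stated inequalities persist.

Between consecutive visits to $g$, Roxy pays at least one coin at $g$ or $f$. Each of her rewards in that interval is covered by other payments:

- The reward $2k-1$ follows two payments of at least $k$.
- Her rewards on leaving $p$, $e$, $[\ge j]$ or the copy of $[<j]$ do not exceed the price she has just paid.
- The coin on leaving $[<j]$ is collected at most once, after she has paid at least $B+1$ to move from $e$ to $p$.

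So her budget strictly decreases from one visit of $g$ to the next, and there are finitely many visits.

**(b) Roxy wins every good configuration.** A configuration is *good* if:

- $s\ge0$ at $g$ and $f$, and $s\ge1$ elsewhere;
- $x+Zs\ge B$ at $p$, at choice nodes and at subtraction nodes;
- $x+Zs\ge B-Z$ at copies of subtraction nodes.

At $g$ she announces $0$. At $p$ she announces $\min(1,y)$ if $s>B$, and $0$ otherwise. Everywhere else she announces the minimum of the price and $y$. After a concession she takes the first listed edge, except that from $p$ she goes to $q_0$.

These announcements are affordable. At the copy of $\mathrm{sub}(k)$, either $s\le Z$ and then $x\ge Z\ge k$, or $s>Z$ and then $x\ge y$. At every other vertex except $g$, goodness implies $x\ge y$.

Goodness is preserved. Sam cannot outbid an announcement of $y$, and the table shows that outbidding never lowers the lead. Outbidding raises the lead by at least $1$ on the edge from $g$ to $e$, and by at least $B+2$ on the edge from $e$ to $p$. A concession lowers the lead by at most $1$, and only on a move to $g$ or when $s>B$ at $p$.

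At $\mathrm{sub}(k)$ she pays at most $Z$. From its copy, the play continues in the program only if Sam outbids. This raises $s$ by $1$ and restores $x+Zs\ge B$.

Finally, the play cannot avoid $g$ forever. Each loop at $f$ lowers Sam's budget. Each loop at $p$ raises $s$, and lowers his budget once $s>B$. Each cycle in the program also lowers his budget, because he must outbid at the copy of a subtraction, while his rewards on the cycle only refund his payments at Adam's nodes.

**(c) The simulation.** Call a configuration at a program node *honest with counter $m$* if $x=B+m$ and $y=B+m+1$. Its lead is $0$.

*Suppose Eve wins for some $m$.* Roxy announces $0$ at $p$, loops $m$ times and moves to $q_0$. At choice nodes she announces $0$, follows Eve's strategy at Eve's nodes, and takes $q_1$ at Adam's nodes. If Sam outbids at any of these vertices, the result is either good or the honest configuration at the successor $q_2$ of Adam's node.

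At $\mathrm{sub}(k)$ we have $m\ge k$, and she announces $k$. Outbidding gives a good configuration. After a concession she moves to the copy and announces $k-1$. A concession there lets her enter $g$ with lead $0$. Outbidding gives a good configuration at $g$, or the honest configuration at $q_1$ with counter $m-k$.

At $[\ge j]$ we have $m\ge j$. She announces $J\le x$, and the play enters $g$ with lead at least $0$.

At $[<j]$ we have $m<j$. She announces $0$, and unless the result is good, the copy is reached with $x=y\le J$. She then announces $y$ and enters $g$ with lead $J-y\ge0$.

So a good configuration is always reached, and Roxy wins by (b).

*Suppose Adam wins for every $m$.* Sam concedes throughout the initial stay at $p$, and wins if it lasts forever. Otherwise $q_0$ is reached honestly or with a negative lead. From then on, he switches to (a) as soon as the lead is negative.

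At choice nodes he concedes, with one exception. If Adam's strategy chooses $q_2$ and Roxy announces $0$, he outbids and moves to $q_2$. At the other program vertices he responds as in (a). At choices and subtractions, the table shows that the lead becomes negative or the play proceeds honestly according to Adam's strategy. His payments are affordable because $y>x$.

An honest play therefore reaches a test that fails. At $[\ge j]$ we have $x<J$, so he outbids and the lead becomes at most $-1$. At the copy of $[<j]$ we have $y\ge J+1$. He can outbid every announcement below the price, and both outbidding and conceding leave a lead of at most $-1$. So Sam wins by (a).

The construction takes polynomial time, since all numbers are written in binary. ∎
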